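\documentclass{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[ruled]{algorithm2e}

\def\R{\mathbb R}
\def\e{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\pagestyle{headings}

\title{Tight Per-Block Complexity of Strongly Convex Minimization Problems with Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Per-Block Complexity}
\institute{}
\maketitle

\begin{abstract}
We study the minimization of a $\nu$-strongly convex function under $m$ blocks of linear equality and inequality constraints. Block $j$ has a matrix of norm at most $a_j$ and a Lagrange multiplier of norm at most $R_j$. It is accessed only through matrix-vector products, fewer than $N_j$ in number. Put $\rho=\sum_j a_jR_j/N_j$. For deterministic methods in unrestricted dimension we prove that the best worst-case objective error is of order $\rho^2/\nu$, and the best worst-case infeasibility of block $i$ is of order $a_i\rho/(\nu N_i)$. The constants are absolute; in particular, they do not depend on $m$. For two blocks this determines how far the complexity bound of Chernov, Dvurechensky and Gasnikov can be improved in each of its parameters. The answer includes a lower bound on the product $N_1N_2$, which we also prove for randomized methods. Hence in general no method is optimal for the equalities and for the inequalities at once.
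\end{abstract}

\section*{Introduction}
The subject of this paper is the problem
$$
(P)\qquad \min_{x\in Q\subseteq E}\left\{f(x):\ A_jx=b_j\ \ (j\in J),\quad A_jx\le b_j\ \ (j\notin J)\right\}
$$
with constraint blocks $j=1,\dots,m$. Here $E$ is a finite-dimensional normed space, $Q$ is closed and convex, and $f$ is $\nu$-strongly convex on $Q$. We write $f^*$ for the optimal value and $r_j(x)$ for the Euclidean norm of the violation of block $j$. The numbers $a_j$ and $R_j$ bound the norm of $A_j$ and the norm of its Lagrange multiplier.

Chernov, Dvurechensky and Gasnikov \cite{CDG} considered one block of equalities ($j=1$) and one block of inequalities ($j=2$), with applications to entropy-linear programming and regularized optimal transport. Their formulation gives each block its own multiplier bound and its own tolerance. They call $\hat x$ an $(\e_f,\e_{eq},\e_{in})$-solution if $|f(\hat x)-f^*|\le\e_f$, $r_1(\hat x)\le\e_{eq}$ and $r_2(\hat x)\le\e_{in}$. Their primal-dual Fast Gradient Method finds such a point in a number of iterations of order
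\begin{equation}
\sqrt{\frac{(a_1^2+a_2^2)(R_1^2+R_2^2)}{\nu\,\min\{\e_f,\ R_1\e_{eq},\ R_2\e_{in}\}}}.
\label{eq:CDG}
\end{equation}
Every iteration multiplies by both matrices and their adjoints, although the costs of these products may be very different. We ask how far \eqref{eq:CDG} can be improved when the products with each block are counted separately.

For a single block the rate $1/N^2$ is optimal, by the constructions of \cite{Nem,OX}. These do not answer our question. If we put an independent hard instance in each block, we obtain no interaction between the blocks. Indeed, results on gradient sliding \cite{Lan} and on affinely constrained minimization \cite{Salim} might suggest that there is none, since there a single method is optimal for each of two oracles. Separate counts for several constraint matrices or couplings are studied in \cite{Yar,Obz,Ngu}. The bounds there are expressed through condition numbers, and they do not describe the dependence on a tolerance and a multiplier bound for each block.

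The closest algorithm is the multi-timescale primal-dual method of Zhang and Jaillet \cite{ZJ}, which updates the dual blocks deterministically at different frequencies and has an accelerated bound on the duality gap. The closest lower bound is that of Woodworth and Srebro \cite{WS} for deterministic finite-sum minimization. It bounds the total number of queries to summands that have equal constants.

We obtain the following results. Suppose that fewer than $N_j$ products with block $j$ are allowed, and put
\begin{equation}
\rho=\sum_{j=1}^m\frac{a_jR_j}{N_j}.
\label{eq:rho}
\end{equation}
For deterministic methods in unrestricted dimension, the best worst-case guarantees are
\begin{equation}
|f(\hat x)-f^*|\asymp\frac{\rho^2}{\nu},\qquad r_i(\hat x)\asymp\frac{a_i\rho}{\nu N_i},\quad i=1,\dots,m,
\label{eq:main}
\end{equation}
up to absolute constants (Theorems \ref{Th:up} and \ref{Th:low}). One method attains all of them together, for any norm on $E$. The lower bound is our main result. It holds already for a Euclidean quadratic objective. Its proof rests on a Poincar\'e-type inequality, which shows that the terms of \eqref{eq:rho} add up without loss even when the budgets $N_j$ have widely different magnitudes.

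For two blocks, \eqref{eq:main} describes all pairs $(N_1,N_2)$ that suffice for an $(\e_f,\e_{eq},\e_{in})$-solution (Corollary \ref{Cor}). Besides a condition on each budget, one needs
$$
N_1N_2\gtrsim\frac{a_1a_2}{\nu}\left(\frac{R_2}{\e_{eq}}+\frac{R_1}{\e_{in}}\right).
$$
This condition is necessary for randomized methods too (Theorem \ref{Th:rand}). When it is active, products with one block can be exchanged for products with the other, but the two counts cannot be minimized together.

\section{Preliminaries}

\subsection{Notation}
The operator $A_j$ maps $E$ to a coordinate space $H_j$ with the Euclidean norm $\|\cdot\|_2$, and $A_j^T$ is its adjoint. For a vector $z$, its componentwise positive part is $z_+$. Let $\Lambda_j=H_j$ for $j\in J$, and let $\Lambda_j$ be the nonnegative orthant of $H_j$ otherwise. The Euclidean projection onto $\Lambda_j$ is denoted by $\Pi_j$. Thus $\Pi_jz$ is $z$ or $z_+$, and
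$$
r_j(x)=\|\Pi_j(A_jx-b_j)\|_2 .
$$
The function $f$ is finite and lower semicontinuous on $Q$. We use strong convexity in the following form. If $F$ is $f$ plus a linear function and $x'$ minimizes $F$ on a closed convex set $Q'\subseteq Q$, then
\begin{equation}
F(x)-F(x')\ge\frac{\nu}{2}\|x-x'\|_E^2,\qquad x\in Q'.
\label{eq:sc}
\end{equation}

\subsection{Dual Problem}
Let $x^*$ be the solution of Problem $(P)$. Vectors $\lambda_j^*\in\Lambda_j$ are \emph{Lagrange multipliers} if
\begin{equation}
f^*\le f(x)+\sum_j\la\lambda_j^*,A_jx-b_j\ra\qquad\text{for all }x\in Q,
\label{eq:mult}
\end{equation}
that is, if they solve the Lagrange dual problem with no duality gap. Evaluating the dual function at $\lambda$ amounts to solving the \emph{inner problem}
\begin{equation}
X(\sigma)=\arg\min_{x\in Q}\{f(x)+\la\sigma,x\ra\}
\label{eq:inner}
\end{equation}
for $\sigma=\sum_jA_j^T\lambda_j$. In \cite{CDG} this problem is assumed to be simple.

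\subsection{Main Assumptions}
Fix $m$, the set $J$ and positive numbers $\nu,a_j,R_j$. We make two assumptions.
\begin{enumerate}
\item The instance belongs to the class $\mathcal P$ of all feasible problems $(P)$, in any dimensions, that satisfy $\|A_jx\|_2\le a_j\|x\|_E$ for all $x$ and have Lagrange multipliers with $\|\lambda_j^*\|_2\le R_j$.
\item A method is given all the data except the operators $A_j$, and may compute with these data freely. It learns about the operators through \emph{products}. A product with block $j$ returns $A_jz$ or $A_j^Ty$ for a vector chosen by the method. The blocks and the vectors may be chosen adaptively, with no linear span restriction. The output is a point $\hat x\in Q$.
\end{enumerate}
A method \emph{has budgets} $N_1,\dots,N_m$, which are positive integers, if it always makes fewer than $N_j$ products with block $j$. Note that \eqref{eq:mult} implies
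\begin{equation}
f^*-f(x)\le\sum_jR_jr_j(x),\qquad x\in Q.
\label{eq:below}
\end{equation}

\section{Algorithm and Theoretical Analysis}
The algorithm builds a piecewise constant trajectory $x_t\in Q$, $t\in[0,1)$, and returns its average with respect to the probability measure $d\mu=2t\,dt$. Block $j$ divides the time interval into $n_j=\lceil N_j/2\rceil$ \emph{periods}
$$
I_{j,l}=\left[\frac{l-1}{n_j},\frac{l}{n_j}\right),\qquad \alpha_{j,l}=\mu(I_{j,l})=\frac{2l-1}{n_j^2},\qquad l=1,\dots,n_j.
$$
For any quantity depending on $t$, a bar with indices $j,l$ denotes its $\mu$-average over $I_{j,l}$. Put $g_{j,l}=A_j\bar x_{j,l}-b_j$ and
\begin{equation}
y_{j,1}=0,\qquad y_{j,l}=\Pi_j\Big(\sum_{k<l}\alpha_{j,k}g_{j,k}+\alpha_{j,l}\,g_{j,l-1}\Big),\quad l\ge2.
\label{eq:y}
\end{equation}
This is the update used in predictive Blackwell approachability \cite{FKS}. We consider two rules for choosing $x_t$.

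\smallskip\noindent\textbf{Rule A.} The point $x_t$ minimizes $f$ on $Q$ subject to $\la y_{j,l},A_jx-b_j\ra\le0$ for all periods $I_{j,l}$ that start at or before time $t$.

\smallskip\noindent\textbf{Rule B.} Let $\gamma_j=n_j^2/(10m)$ and $\eta_j=\nu\gamma_j/a_j^2$. For each $j$ let $l=l(j,t)$ be the index with $t\in I_{j,l}$. Put $c_{j,t}=\gamma_j\alpha_{j,l}$ if $l\ge2$, and $c_{j,t}=0$ if $l=1$. Then $x_t=X(\sigma_t)$, where
\begin{equation}
\sigma_t=\frac{\sum_j\big(\eta_jA_j^Ty_{j,l}+c_{j,t}\,\bar\sigma_{j,l-1}\big)}{1+\sum_jc_{j,t}}.
\label{eq:sigma}
\end{equation}
Terms with $c_{j,t}=0$ are omitted here and below.

\smallskip
Rule A is a form of constraint aggregation \cite{EKR}. It needs none of the constants $\nu,a_j,R_j$. Its subproblems require no further products, but they may be expensive. Rule B is a variant of the method of \cite{ZJ}, from which we take the idea of mixing Bregman divergences over several time scales. As in \cite{LZ}, the divergences are generated by the strongly convex function itself. Rule B stores a constant number of vectors per block, solves at most $\sum_jn_j$ inner problems \eqref{eq:inner}, and does not need the $R_j$.

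\begin{algorithm}[h]
\SetAlgoNoLine
\KwIn{Budgets $N_1,\dots,N_m$; Rule A or Rule B.}
\KwOut{The point $\hat x=\int_0^1x_t\,d\mu(t)$.}
\For{each time $t$ at which some period starts, in increasing order}{
For every period $I_{j,l}$ with $l\ge2$ that starts at $t$, compute $g_{j,l-1}$, then $y_{j,l}$ by \eqref{eq:y}, then $A_j^Ty_{j,l}$.

Compute $x_t$ by the chosen rule and keep it until the next such time.
}
\caption{Primal-Dual Method with Block Budgets}
\label{alg}
\end{algorithm}

\begin{theorem}\label{Th:up}
Algorithm \ref{alg} has budgets $N_1,\dots,N_m$. With Rule A, on every instance in $\mathcal P$,
$$
0\le f^*-f(\hat x)\le\frac{80\rho^2}{\nu},\qquad r_j(\hat x)\le\frac{80\,a_j\rho}{\nu N_j},\quad j=1,\dots,m.
$$
With Rule B the same holds with $80m$ in place of $80$.
\end{theorem}
\begin{proof}
Block $j$ is used in $2(n_j-1)<N_j$ products. We first prove two estimates for a single block and omit its index. For the analysis only, put
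$$
\bar x_0=x^*,\qquad V=\sum_{l=1}^n\alpha_l^2\|\bar x_l-\bar x_{l-1}\|_E^2,\qquad G_l=\sum_{k\le l}\alpha_kg_k .
$$
The function $\psi(z)=\frac12\|\Pi z\|_2^2$ is convex and has the $1$-Lipschitz gradient $\Pi$. Since $\Pi(Ax^*-b)=0$, we have $2\psi(G_1)\le a^2\alpha_1^2\|\bar x_1-x^*\|_E^2$. For $l\ge2$ the gradient of $\psi$ at $z=G_{l-1}+\alpha_lg_{l-1}$ is $y_l$. Hence
\begin{align*}
\psi(G_l)&\le\psi(z)+\la y_l,G_l-z\ra+\tfrac12\|G_l-z\|_2^2\\
&\le\psi(G_{l-1})+\alpha_l\la y_l,g_l\ra+\tfrac12a^2\alpha_l^2\|\bar x_l-\bar x_{l-1}\|_E^2 .
\end{align*}
As $G_n=A\hat x-b$, summation gives the first estimate
\begin{equation}
r(\hat x)^2\le2\sum_l\alpha_l\la y_l,g_l\ra+a^2V .
\label{eq:dual}
\end{equation}
Next, let $\delta_t\ge0$ be any step function and $\Delta=\int\delta_t\,d\mu=\sum_l\alpha_l\bar\delta_l$. We have $\alpha_1^2+\alpha_2^2=10\alpha_1/n^2$ and $\alpha_{l+1}^2-\alpha_l^2=8l/n^4\le10\alpha_l/n^2$. Collecting the coefficients of each $\bar\delta_l$ gives the second estimate
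\begin{equation}
\alpha_1^2\bar\delta_1+\sum_{l=2}^n\alpha_l^2(\bar\delta_{l-1}-\bar\delta_l)\le\frac{10\Delta}{n^2}.
\label{eq:abel}
\end{equation}

\emph{Rule A.} The feasible sets of the subproblems decrease with $t$ and contain $x^*$. Put $\delta_t=f^*-f(x_t)$. By \eqref{eq:sc},
$$
\tfrac\nu2\|x_t-x^*\|_E^2\le\delta_t,\qquad \tfrac\nu2\|x_t-x_s\|_E^2\le\delta_s-\delta_t\quad(s\le t).
$$
Averaging over periods and using Jensen's inequality and \eqref{eq:abel}, we get $V_j\le20\Delta/(\nu n_j^2)$. The constraint defined by $y_{j,l}$ holds throughout $I_{j,l}$, so $\la y_{j,l},g_{j,l}\ra\le0$. Therefore \eqref{eq:dual} and $n_j\ge N_j/2$ give
$$
r_j(\hat x)\le\frac{a_j}{N_j}\sqrt{\frac{80\Delta}{\nu}} .
$$
By convexity of $f$ and \eqref{eq:below},
$$
0\le\Delta\le f^*-f(\hat x)\le\rho\sqrt{80\Delta/\nu}.
$$
Thus $\Delta\le80\rho^2/\nu$, and both claims follow.

\emph{Rule B.} Put $D_t(x)=f(x)-f(x_t)+\la\sigma_t,x-x_t\ra$ and now let $\delta_t=D_t(x^*)$. By \eqref{eq:sc}, $D_t(x)\ge\frac\nu2\|x-x_t\|_E^2$ on $Q$. By \eqref{eq:sigma}, the function
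$$
F_t(x)=f(x)+\sum_j\eta_j\la y_{j,l},A_jx-b_j\ra+\sum_jc_{j,t}\bar D_{j,l-1}(x)
$$
differs from $(1+\sum_jc_{j,t})D_t(x)$ by a constant. We compare its values at $x_t$ and $x^*$. Since $\la y_{j,l},A_jx^*-b_j\ra\le0$,
$$
F_t(x_t)\le f^*-\delta_t+\sum_jc_{j,t}(\bar\delta_{j,l-1}-\delta_t).
$$
Integrate this with respect to $\mu$ and apply Jensen's inequality on the left. Then add, for each $j$, the inequality $\frac\nu2\|\bar x_{j,1}-x^*\|_E^2\le\bar\delta_{j,1}$ multiplied by $\gamma_j\alpha_{j,1}^2$. By \eqref{eq:abel},
$$
f(\hat x)+\sum_j\Big(\eta_j\sum_l\alpha_{j,l}\la y_{j,l},g_{j,l}\ra+\frac{\nu\gamma_j}{2}V_j\Big)\le f^*-\Delta+\sum_j\frac{10\gamma_j}{n_j^2}\Delta=f^*.
$$
Let $Z^2=\sum_j\eta_jr_j(\hat x)^2$ and $Y^2=\sum_jR_j^2/\eta_j$. Since $\nu\gamma_j=\eta_ja_j^2$, the estimates \eqref{eq:dual} and \eqref{eq:below} yield
$$
Z^2/2\le f^*-f(\hat x)\le YZ .
$$
Hence $Z\le2Y$, so $f^*-f(\hat x)\le2Y^2$ and $r_j(\hat x)\le2Y/\sqrt{\eta_j}$. It remains to use $1/\eta_j\le40ma_j^2/(\nu N_j^2)$, which also gives $Y^2\le40m\rho^2/\nu$. \qed
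\end{proof}

\section{Lower Bound for Deterministic Methods}
The hard instance lives on a space of step functions, and its constraints say that a function is constant on certain intervals. We first prove an inequality for such functions. Then we choose the intervals in response to the method.

\subsection{An Inequality for Step Functions}
\label{S:step}
Let $S\in\{3,4\}$ and $0=t_0<t_1<\dots<t_K\le2$, where $K\ge0$. These points cut $\Omega=[-1,S)$ into the \emph{cells}
$$
[-1,0),\ [t_0,t_1),\ \dots,\ [t_{K-1},t_K),\ [t_K,S).
$$
Let $\mathcal U\subset L^2(\Omega)$ be the space of functions that are constant on each cell. In this subsection $\|\cdot\|$ is the $L^2$-norm.

The points $t_1,\dots,t_K$ are called \emph{marks}. Each mark has one \emph{colour} $\theta=(j,p)$, where $1\le j\le m$ and $1\le p\le8$. The marks of colour $\theta$ cut $\Omega$ into half-open intervals, the \emph{$\theta$-windows}. Let $P_\theta$ be the orthogonal projection in $\mathcal U$ that subtracts from a function its mean on each $\theta$-window. Put
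$$
\beta_j(u)=\Big(\frac18\sum_{p=1}^8\|P_{(j,p)}u\|^2\Big)^{1/2},\qquad [u]_k=\int_k^{k+1}u(t)\,dt .
$$
A probability vector $w\in\R^m$ is \emph{admissible} if $t_k-t_{k-1}\ge w_j/(8N_j)$ whenever $t_k$ has a colour of the form $(j,p)$.

The projection $P_\theta$ does not detect jumps at marks of colour $\theta$. The next lemma shows that the other colours make up for this, with no loss in the number of blocks or of scales.

\begin{lemma}\label{L}
For every admissible $w$, every $u\in\mathcal U$ and $k=0,\dots,S-1$,
$$
\big|[u]_k-[u]_{-1}\big|\le2^{11}\sum_jw_jN_j\beta_j(u).
$$
\end{lemma}
\begin{proof}
Extend $u$ to $\R$ by its values on the first and last cells, and extend each $P_\theta u$ by zero. For $0<\ell\le1$ put
$$
\partial_\ell u(t)=\frac{u(t+\ell)-u(t)}{\ell},\qquad q(\ell)=\|\partial_\ell u\| .
$$
The first and last cells have length at least $1$. So $\partial_\ell u(t)\ne0$ only if both $t$ and $t+\ell$ lie in $\Omega$. Consequently,
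\begin{equation}
|\partial_\ell u(t)|\le|\partial_\ell P_\theta u(t)|\quad\text{if $(t,t+\ell]$ contains no mark of colour $\theta$.}
\label{eq:good}
\end{equation}
Since $[u]_k-[u]_{-1}=\int_{-1}^k\partial_1u$ and $k+1\le4$, it suffices to prove
\begin{equation}
q(1)\le2^{10}\sum_jw_jN_j\beta_j(u).
\label{eq:q1}
\end{equation}

\emph{Stages.} Number the blocks so that $N_1\le\dots\le N_m$. Cut $[0,1)$ into consecutive intervals of lengths $w_1,\dots,w_m$. For $s\ge1$ let $w_{js}$ be the length of the intersection of the $j$th interval with $[1-2^{1-s},1-2^{-s})$. Then
$$
\sum_sw_{js}=w_j,\qquad\sum_jw_{js}=2^{-s}.
$$
Block $j$ \emph{belongs to stage $s$} if $w_{js}>0$. Let $\ell_{js}$ be the largest integer power of two not exceeding $2^{-s}/(64N_j)$. Let $\tau_s$ be the smallest $\ell_{js}$ among the blocks of stage $s$, and let $\tau_0=1$. The budgets in stage $s$ are at least as large as those in stage $s-1$. Hence
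$$
\tau_s\le\ell_{js}\le\tau_{s-1}\qquad\text{for every block $j$ of stage $s$.}
$$

\emph{One stage.} Fix $s$ and write $\tau=\tau_{s-1}$, $\tau'=\tau_s$, $\ell_j=\ell_{js}$. Define $W(t)\ge0$ by
$$
W(t)^2=\frac{\tau'}{\tau}\sum_{0\le i<\tau/\tau'}|\partial_{\tau'}u(t+i\tau')|^2,
$$
so that $\|W\|=q(\tau')$. Let $\theta=(j,p)$ with $j$ in stage $s$, and let $k_\theta(t)$ be the number of marks of colour $\theta$ in $(t,t+\tau]$.

The number $\partial_\tau u(t)$ is the mean of the terms $\partial_{\ell_j}u(t+i\ell_j)$, $0\le i<\tau/\ell_j$. Each of these is in turn a mean of difference quotients with step $\tau'$, so their mean square is at most $W(t)^2$. The estimate \eqref{eq:good} applies to all but at most $k_\theta(t)$ of the terms. Using the Cauchy--Schwarz inequality for the exceptional ones, we obtain
\begin{equation}
|\partial_\tau u(t)|\le\sqrt{\frac{k_\theta(t)\ell_j}{\tau}}\;W(t)+\frac{\ell_j}{\tau}\sum_{0\le i<\tau/\ell_j}|\partial_{\ell_j}P_\theta u(t+i\ell_j)|.
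\label{eq:point}
\end{equation}
As a function of $t$, the last term has norm at most $2\|P_\theta u\|/\ell_j\le2^{s+8}N_j\|P_\theta u\|$.

We average \eqref{eq:point} over the colours of stage $s$ with the weights $\pi_\theta=2^sw_{js}/8$. These sum to one and satisfy
\begin{equation}
\pi_\theta\le\frac18,\qquad\pi_\theta\ell_j\le\frac1{64}\cdot\frac{w_j}{8N_j}.
\label{eq:pi}
\end{equation}
Discard the leftmost mark in $(t,t+\tau]$, if there is one, and let $k'_\theta(t)$ count the remaining marks of colour $\theta$. The cells ending at the remaining marks are disjoint and lie in $(t,t+\tau]$. By admissibility, $\sum_\theta k'_\theta(t)w_j/(8N_j)\le\tau$. The discarded mark affects one colour only, and $\ell_j\le\tau$. Therefore \eqref{eq:pi} and the concavity of the square root give
$$
\sum_\theta\pi_\theta\sqrt{\frac{k_\theta(t)\ell_j}{\tau}}\le\frac18+\Big(\sum_\theta\frac{\pi_\theta k'_\theta(t)\ell_j}{\tau}\Big)^{1/2}\le\frac14
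$$
for every $t$. Taking norms in the averaged inequality, and using $\frac18\sum_p\|P_{(j,p)}u\|\le\beta_j(u)$, we arrive at
\begin{equation}
q(\tau_{s-1})\le\frac14\,q(\tau_s)+2^8\,4^s\sum_jw_{js}N_j\beta_j(u).
\label{eq:rec}
\end{equation}

\emph{Summation.} Multiply \eqref{eq:rec} by $4^{1-s}$ and sum over $s=1,\dots,s_0$. This gives
$$
q(1)\le4^{-s_0}q(\tau_{s_0})+2^{10}\sum_jw_jN_j\beta_j(u).
$$
The function $u$ is bounded, $\partial_\ell u$ vanishes outside $\Omega$, and $\tau_s\ge2^{-s}/(128N_m)$. Hence $q(\tau_{s_0})=O(2^{s_0})$ as $s_0\to\infty$, and \eqref{eq:q1} follows. \qed
\end{proof}

\subsection{The Hard Instance}
We use a resisting oracle, as in \cite{Nem}. The idea of adapting the components of the instance to the order in which they are queried comes from \cite{WS}. We have not tried to optimize the constants.

\begin{theorem}\label{Th:low}
Consider any deterministic method with budgets $N_1,\dots,N_m$ and any index $i$. There is an instance in $\mathcal P$ on which
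$$
|f(\hat x)-f^*|\ge2^{-30}\frac{\rho^2}{\nu}\qquad\text{and}\qquad r_i(\hat x)\ge2^{-26}\frac{a_i\rho}{\nu N_i}.
$$
In this instance $E$ is Euclidean of dimension $16\sum_jN_j$, $f(x)=\frac\nu2\|x\|_2^2$, the set $Q$ is a hyperplane, and all $b_j$ are zero.
\end{theorem}
\begin{proof}
Put $\kappa=2^{-14}\rho/\nu$ and $w_j=a_jR_j/(N_j\rho)$, so that $w$ is a probability vector. Put $h_j=w_j/(8N_j)$ for $j\ne i$, and $h_i=(w_i+1)/(8N_i)$.

\emph{Form of the instance.} We will construct cells and coloured marks as in Subsection \ref{S:step}, and assign orthonormal vectors $v_C\in E$ to the cells $C$. The cell $[-1,0)$ receives the first coordinate vector $v_0$, and
$$
Q=\{x:\la v_0,x\ra=\kappa\}.
$$
The map $Uu=\sum_C\sqrt{|C|}\,u(C)v_C$ is an isometric embedding of $\mathcal U$ into $E$. Define $B_j:E\to E^8$ by
$$
B_jx=8^{-1/2}\big(UP_{(j,1)}U^Tx,\dots,UP_{(j,8)}U^Tx\big).
$$
Then $\|B_jx\|_2=\beta_j(U^Tx)\le\|x\|_2$. Finally, let
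\begin{equation}
A_jx=a_jB_jx\quad(j\in J),\qquad A_jx=\frac{a_j}{\sqrt2}(B_jx,-B_jx)\quad(j\notin J).
\label{eq:A}
\end{equation}
In both cases $A_j$ has norm at most $a_j$, and $r_j(x)\ge a_j\|B_jx\|_2/\sqrt2$.

\emph{Answering the products.} A request for a product with block $j$ determines vectors $z_1,\dots,z_8\in E$ such that the answer is determined by the eight vectors $UP_{(j,p)}U^Tz_p$. We call the $z_p$ \emph{submitted}.

At each such request we append eight cells of length $h_j$ to the right of the existing cells. The right endpoint of the $p$th new cell is a mark of colour $(j,p)$. We choose the new cell vectors orthogonal to the earlier cell vectors and to all vectors submitted so far, including the present ones. When the method returns $\hat x$, we append the last cell $[t_K,S)$. Its vector is chosen orthogonal to all earlier cell vectors, to all submitted vectors and to $\hat x$. There are at most $\sum_jN_j-1$ requests, each involving $16$ vectors, so the dimension is sufficient.

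We check that every answer can be given at the time of its request. The function $U^Tz_p$ is known on the old cells, and it vanishes on all cells created at this request or later. The projection $P_{(j,p)}$ acts on each $(j,p)$-window separately. The windows to the left of the new mark of colour $(j,p)$ are already complete, together with their cell vectors. On the windows to the right of this mark the function is zero. So $UP_{(j,p)}U^Tz_p$ does not depend on later choices. In particular, the values $S=3$ and $S=4$ give two instances with the same answers and the same output $\hat x$.

By the budgets, $t_K\le\sum_j8N_jh_j=2$. Both $w$ and the $i$th unit vector of $\R^m$ are admissible.

\emph{The instances belong to $\mathcal P$.} Let $x^*=\kappa U\mathbf 1$, where $\mathbf 1$ is the constant function. This point is feasible. For $x\in E$ and $u=U^Tx$ put
$$
\Phi(x)=\sum_{k=0}^{S-1}\big([u]_k-[u]_{-1}\big).
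$$
By Lemma \ref{L}, $|\Phi(x)|\le2^{13}\sum_jw_jN_j\|B_jx\|_2$. By the Hahn--Banach theorem there are vectors $\phi_j\in E^8$ with
$$
\Phi(x)=\sum_j\la\phi_j,B_jx\ra,\qquad\|\phi_j\|_2\le2^{13}w_jN_j .
$$
For $x\in Q$ we have $[u]_{-1}=\kappa$, and hence $\la x^*,x-x^*\ra=\kappa\int_\Omega(u-\kappa)=\kappa\Phi(x)$. Put $\zeta_j=-\nu\kappa\phi_j/a_j$. The gradient inequality for $f$ at $x^*$ becomes
$$
f(x^*)\le f(x)+\sum_j\la\zeta_j,a_jB_jx\ra,\qquad x\in Q.
$$
Thus $x^*$ is optimal, and \eqref{eq:mult} holds with
\begin{equation}
\lambda_j^*=\zeta_j\quad(j\in J),\qquad\lambda_j^*=\sqrt2\big((\zeta_j)_+,(-\zeta_j)_+\big)\quad(j\notin J).
\label{eq:lam}
\end{equation}
These multipliers satisfy $\|\lambda_j^*\|_2\le\sqrt2\cdot2^{13}\nu\kappa w_jN_j/a_j\le R_j$.

\emph{The errors.} Let $u=U^T\hat x$. Since $\hat x\in Q$, we have $[u]_{-1}=\kappa$. Since $u$ vanishes on the last cell, $[u]_{S-1}=0$. Lemma \ref{L}, applied with the $i$th unit vector, gives $\kappa\le2^{11}N_i\|B_i\hat x\|_2$. So in both instances
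$$
r_i(\hat x)\ge2^{-12}\frac{a_i\kappa}{N_i}=2^{-26}\frac{a_i\rho}{\nu N_i}.
$$
The optimal values $\frac\nu2\kappa^2(S+1)$ of the two instances differ by $\nu\kappa^2/2$, while $f(\hat x)$ is the same. In one of them, $|f(\hat x)-f^*|\ge\nu\kappa^2/4=2^{-30}\rho^2/\nu$. \qed
\end{proof}

As an illustration, let $N_j=a_jR_j=2^j$. Independent hard instances in the separate blocks give an objective error of order $m/\nu$. Theorems \ref{Th:up} and \ref{Th:low} show that the true order is $m^2/\nu$.

\section{The Case of Two Blocks}
We return to the setting of \cite{CDG}, where $m=2$ and $J=\{1\}$.

\subsection{Comparison with the Fast Primal-Dual Gradient Method}
\begin{corollary}\label{Cor}
Consider the conditions
\begin{gather}
N_1^2\ge C\,\frac{a_1^2}{\nu}\Big(\frac{R_1^2}{\e_f}+\frac{R_1}{\e_{eq}}\Big),\qquad
N_2^2\ge C\,\frac{a_2^2}{\nu}\Big(\frac{R_2^2}{\e_f}+\frac{R_2}{\e_{in}}\Big),\label{eq:single}\\
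N_1N_2\ge C\,\frac{a_1a_2}{\nu}\Big(\frac{R_2}{\e_{eq}}+\frac{R_1}{\e_{in}}\Big).\label{eq:prod}
\end{gather}
If they hold with $C=640$, then Algorithm \ref{alg} with Rule B returns an $(\e_f,\e_{eq},\e_{in})$-solution of every instance in $\mathcal P$. If some deterministic method with budgets $N_1,N_2$ does so, then they hold with $C=2^{-31}$.
\end{corollary}
\begin{proof}
The conditions imply $\rho^2\le4\nu\e_f/C$, $a_1\rho/N_1\le2\nu\e_{eq}/C$ and $a_2\rho/N_2\le2\nu\e_{in}/C$. So the first claim follows from Theorem \ref{Th:up}. Conversely, Theorem \ref{Th:low} with $i=1,2$ gives
$$
\rho^2\le2^{30}\nu\e_f,\qquad a_1\rho/N_1\le2^{26}\nu\e_{eq},\qquad a_2\rho/N_2\le2^{26}\nu\e_{in}.
$$
Replacing $\rho$ by either of its two terms bounds each of the six summands in \eqref{eq:single} and \eqref{eq:prod}. \qed
\end{proof}

The conditions \eqref{eq:single} are what each block would require on its own. They do not imply \eqref{eq:prod}. For example, let $M$ be large and take
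$$
\nu=a_1=a_2=R_1=1,\qquad R_2=\e_f=\e_{eq}=M^{-2},\qquad\e_{in}=M^{-4}.
$$
The bound \eqref{eq:CDG} asks for a number of products of order $M^3$ with each block. By Corollary \ref{Cor}, the necessary and sufficient conditions are
$$
N_1\gtrsim M,\qquad N_2\gtrsim M,\qquad N_1N_2\gtrsim M^4 .
$$
Budgets of orders $(M,M^3)$, $(M^2,M^2)$ and $(M^3,M)$ all suffice. In none of these pairs can one entry be reduced in order while the other is kept.

\subsection{Randomized Methods}
The construction in Theorem \ref{Th:low} depends on the order of the products, so it does not apply to randomized methods. For two blocks, a tensor product of two chains works for every order. We hide it by a random rotation and replicate it many times, so that random vectors do not help. A related reduction of adaptive methods to block Krylov methods appears in \cite{Chewi}.

\begin{theorem}\label{Th:rand}
For every randomized method with budgets $N_1,N_2$ there is an instance in $\mathcal P$, with $Q=E$ Euclidean and $f(x)=\frac\nu2\|x\|_2^2$, on which with probability at least $1/2$
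$$
r_j(\hat x)\ge\frac{a_j\rho}{160\,\nu N_j}\qquad\text{for both }j=1,2.
$$
Hence \eqref{eq:prod} with $C=1/320$ is necessary for finding an $(\e_f,\e_{eq},\e_{in})$-solution with probability greater than $1/2$ on every instance in $\mathcal P$.
\end{theorem}
\begin{proof}
Let $M_j$ be one half of the adjacency matrix of a path with $2N_j$ vertices. Its eigenvalues are $\cos\frac{\pi k}{2N_j+1}$, $k=1,\dots,2N_j$. So its norm is at most $1$, and the norm of its inverse is at most $2N_j+1\le3N_j$. Consider the unit vector
$$
\xi_j=N_j^{-1/2}(0,1,0,-1,0,1,\dots)\in\R^{2N_j}.
$$
Only the first coordinate of $M_j\xi_j$ is nonzero. At least half of the squared norm of $\xi_j$ lies in the coordinates greater than $N_j$.

Let $d=12N_1N_2(N_1+N_2)$ and $E=\R^{2N_1}\otimes\R^{2N_2}\otimes\R^d$. We view the elements of $E$ as arrays $(v_{pq})$ with entries in $\R^d$. Fix a unit vector $e\in\R^d$ and put
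$$
T_1=M_1\otimes I\otimes I,\qquad T_2=I\otimes M_2\otimes I,\qquad\xi=\xi_1\otimes\xi_2\otimes e .
$$
For an orthogonal map $U$ of $E$, let $B_j=UT_jU^T$ and $x^*=\kappa U\xi$, where $\kappa=\rho/(9\nu)$. Define $A_j$ by \eqref{eq:A} and put $b_j=A_jx^*$. Then $x^*$ is the only feasible point, and
\begin{equation}
r_j(x)\ge\frac{a_j\|x-x^*\|_2}{3\sqrt2\,N_j},\qquad j=1,2.
\label{eq:res}
\end{equation}
Choose $j$ with $a_jR_j/N_j\ge\rho/2$. Put $\zeta_j=-\nu B_j^{-1}x^*/a_j$, and take $\zeta=0$ for the other block. Then \eqref{eq:lam} gives Lagrange multipliers, and $\|\lambda_j^*\|_2\le3\sqrt2\,\nu\kappa N_j/a_j\le R_j$. So the instance is in $\mathcal P$ for every $U$.

Now let $U$ be uniformly distributed, and fix the random bits of the method. Every product with block $j$ amounts to submitting a vector $z$ and receiving $B_jz$. We generate $U$ gradually, maintaining a subspace $\mathcal Z$ on which it has been revealed. Given the past, the rest of $U$ is a uniformly distributed isometry from $\mathcal Z^\perp$ onto $(U\mathcal Z)^\perp$. Initially $\mathcal Z$ is spanned by $T_1\xi$ and $T_2\xi$, which determines $b_1$ and $b_2$.

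Take $N_1+N_2$ independent standard Gaussian arrays. Suppose that a submitted vector $z$ has a nonzero component $z'$ orthogonal to $U\mathcal Z$. Then $U^Tz'/\|z'\|_2$ is uniform on the unit sphere of $\mathcal Z^\perp$. We generate it as the normalized projection onto $\mathcal Z^\perp$ of the next unused Gaussian array, and add this array to $\mathcal Z$. Whether or not this step was needed, we now have $U^Tz\in\mathcal Z$. To answer, we add $T_jU^Tz$ to $\mathcal Z$ and sample its image under $U$ from the conditional distribution. We treat $\hat x$ as one more submitted vector that needs no answer, so that in the end $U^T\hat x\in\mathcal Z$.

Let $\mathcal Y\subset\R^d$ be the span of all entries of all the Gaussian arrays. After $k_1$ products with the first block and $k_2$ with the second, every $v\in\mathcal Z$ satisfies
$$
v_{pq}\in\mathcal Y\qquad\text{whenever }p>k_1+1\text{ and }q>k_2+1 .
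$$
Indeed, $T_1\xi$ and $T_2\xi$ are supported on the first row and the first column, respectively. The Gaussian arrays have all their entries in $\mathcal Y$. Finally, $T_1$ mixes only adjacent rows, and $T_2$ mixes only adjacent columns.

Since $k_j+1\le N_j$, the entries of $U^T\hat x$ with $p>N_1$ and $q>N_2$ lie in $\mathcal Y$. These positions carry at least a quarter of the squared norm of $\xi$. Therefore
$$
\|\hat x-x^*\|_2\ge\frac\kappa2\,\mathrm{dist}(e,\mathcal Y).
$$
The subspace $\mathcal Y$ is uniformly distributed and has dimension $d/3$. So the squared length of the projection of $e$ onto $\mathcal Y$ has mean $1/3$. By Markov's inequality, $\mathrm{dist}(e,\mathcal Y)\ge1/2$ with probability at least $5/9$. In that event $\|\hat x-x^*\|_2\ge\rho/(36\nu)$, and \eqref{eq:res} gives the stated bounds, because $108\sqrt2<160$. Averaging over the random bits shows that some fixed $U$ has the required property.

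For a method that succeeds with probability greater than $1/2$, it follows that $a_1\rho/N_1\le160\nu\e_{eq}$ and $a_2\rho/N_2\le160\nu\e_{in}$. These imply \eqref{eq:prod} with $C=1/320$. \qed
\end{proof}

\section*{Conclusion}
We determined, up to absolute constants, the objective error and the infeasibility of each block that deterministic methods can guarantee for Problem $(P)$ with a given budget of products per block. For the two-block problem of \cite{CDG}, the optimal budgets are attained by a method that solves only the usual inner problems. They obey a product law that randomization does not remove.

The lower bounds concern the whole class $\mathcal P$ and use dimensions that grow with the budgets. They do not exclude faster methods for particular families with known structure, such as regularized optimal transport. We leave open the sharp dependence on the number of blocks for randomized methods.

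\end{document}
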